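\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\kb}{\bar{k}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Attacks on Decoy Ballots:\\ The Devil's Menu with Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gersbach, Mamageishvili and Tejada showed that an adversary who knows the exact number of real ballots in each of $\kb$ districts can buy those of $q<\kb$ districts while paying almost nothing for decoys. We study an adversary who knows only an interval for each of these numbers. She can commit to her offers, and citizens are risk-neutral and act individually. We construct a menu under which revealing one's type is strictly dominant and all real ballots of $q$ districts are bought. Its worst-case expected cost matches an explicit formula up to the price of one district's ballots. Against a suitable distribution of ballots, no procedure beats this formula in any equilibrium, provided that types are private, citizens cannot be charged, and real voters never sell at a loss. For identical districts and intervals of width $w\ge1$, the optimal budget is, within absolute constant factors, the cost of paying in $q$ districts the full price for each real ballot and the share $(q/\kb)^{1/w}$ of that price for each decoy.
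\end{abstract}

\section{Introduction}

In random sample voting, a small group of citizens decides on behalf of all. A small group is cheap to bribe, so \citet{chaum} proposed to hide it among holders of \emph{decoy ballots}, which look real but are not counted. \citet{parkes} identified conditions under which decoys do weaken a vote buyer.

\citet{gmt17}, henceforth GMT, found a way around this protection. Their \emph{Devil's Menu} lets citizens choose between two slots and penalizes districts in which too many choose the expensive one. If a real ballot is worth $V$ to its holder, the adversary obtains all real ballots of $q$ out of $\kb$ districts. She pays about $(q/\kb)V$ for each decoy in these districts with four prices (their Theorem~1), and a negligible amount with six prices (their Theorem~2). The equilibrium is unique once weakly dominated strategies are discarded. \citet{gmt22} develop these mechanisms for markets with adverse selection.\footnote{Our comparisons and all theorem numbers refer to the 2017 text. For the 2022 article we rely on its abstract.}

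Both theorems require the adversary to know exactly how many real ballots each district has. The election designer can take this knowledge away by drawing the numbers at random. GMT mention this defense in their Section~5.2 and list its analysis as an open problem. In this paper we determine how much protection it provides when each number is confined to a publicly known interval.

We obtain three main results. First, we construct a menu that works for arbitrary intervals and district sizes, in \emph{strictly dominant} strategies. Its expected cost is at most an explicit amount $V\Phi(q)$ plus the price of one district's ballots and a negligible term. Conversely, the designer can force every attack to cost at least $V\Phi(q)$ (Theorem~\ref{thm:main}). Here an attack may use any finite procedure and any equilibrium, as long as citizens are never charged and real voters never sell at a loss. The setting of GMT is the case of one-point intervals, where the two bounds meet. Second, the gap of one district disappears if the selection probabilities are computed by a linear program instead of a formula (Theorem~\ref{thm:exact}). Third, for identical districts with $n_0$ citizens and between $b-w$ and $b$ real ballots, where $w\geq1$, the optimal budget is within absolute constant factors of
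\[
qV\Big[b+(n_0-b)\,(q/\kb)^{1/w}\Big]
\]
(Theorem~\ref{thm:price}). When the share of real ballots is negligible, noise of width proportional to $\log(\kb/q)$ is therefore necessary and sufficient to keep the cost of an attack at a constant fraction of the cost of buying every ballot in $q$ districts.

Several of our tools are known. The two-slot format and the competition among districts are due to GMT. That a known census of types can discipline reports goes back at least to \citet{piketty}; see also \citet{hamilton}, \citet{boukouras} and, for coarser statistics that still expose every unilateral lie, \citet{vaccari}. In our setting a single lie typically cannot be detected. Paying each agent what he could gain by imitation, and bounding expenditure by virtual costs, follow \citet{myerson}. \citet{dobzinski} use linear programming for auctions with correlated types. Justifying a dominant-strategy mechanism by a worst-case prior is the approach of \citet{chung}; see also \citet{bachrach}. Theorem~\ref{thm:exact} applies these methods directly. Our main contribution is the explicit attack and the matching defense of Theorem~\ref{thm:main}, together with the resulting price of noise.

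Section~\ref{sec:model} sets out the model. Section~\ref{sec:menu} describes the menu and proves the main theorem. Section~\ref{sec:price} studies the optimal budget. Section~\ref{sec:ext} treats hard budgets, coalitions and the market for lemons, and Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}

A set $N$ of $n$ risk-neutral citizens is divided into districts $N_1,\dots,N_{\kb}$ of sizes $n_1,\dots,n_{\kb}$. A \emph{real voter} values his ballot at $V>0$ and a \emph{decoy voter} values his at $0$. A citizen's \emph{gain} is the payment he receives, less his valuation if he hands over his ballot. Let $r_k$ be the number of real voters in district $k$. The adversary knows the district sizes and knows that $r=(r_1,\dots,r_{\kb})$ lies in
\[
\R:=\prod_{k=1}^{\kb}\{a_k,a_k+1,\dots,b_k\},\qquad 1\le a_k\le b_k\le n_k .
\]
GMT assume $a_k=b_k$ for all $k$. A district is \emph{captured} if all its real ballots are handed over. The adversary wants to capture $q$ districts, where $1\le q\le\kb-1$, and she can commit to her offers. We write $e_k$ for the $k$-th unit vector.

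To state lower bounds, we must specify what the designer and the adversary may do. A \emph{defense} is a probability distribution $f$ on $\R$, extended by zero outside $\R$. The designer draws $r$ from $f$ and then, independently across districts, gives the real ballots to a uniformly random set of $r_k$ citizens of $N_k$. Everybody knows $f$, and each citizen observes only his own type.

A \emph{procedure} is a finite game form played by the citizens, possibly with several stages and chance moves. Its rules and available moves do not depend on types. Each play determines which ballots are handed over and a nonnegative payment to each citizen. An \emph{attack against $f$} is a procedure together with a Bayesian Nash equilibrium, possibly mixed, in which with probability one
\begin{itemize}
\item at least $q$ districts are captured, and
\item every real voter who hands over his ballot receives at least $V$.
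\end{itemize}
The second condition reflects the right of citizens to refuse the final price, which they also have in GMT. The \emph{cost} of an attack is the expected total payment, and the \emph{optimal budget} is
\[
B^*:=\sup_f\ \inf\{\text{cost of an attack against } f\}.
\]
This benchmark lets the adversary know the defense and choose the equilibrium. The menu of Theorem~\ref{thm:main} needs neither advantage.

\section{The Devil's Menu with Noise}\label{sec:menu}

A \emph{selection rule} $x$ assigns to each vector $m\in\prod_k\{0,\dots,n_k\}$ a vector $x(m)\in[0,1]^{\kb}$ whose entries sum to $q$. Fix $\eps\in(0,V)$ and put
\[
x^\eps_k(m):=\Big(1-\frac{\eps}{V}\Big)x_k(m)+\frac{\eps}{V}\cdot\frac{q}{\kb}.
\]
These numbers also sum to $q$, and they lie strictly between $0$ and $1$. The \emph{menu based on $x$} has four steps.

\begin{enumerate}
\item The adversary announces two slots, $s_1$ and $s_2$, and the prices in Table~\ref{tab:prices}.
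\item Each citizen applies for one slot or abstains. Let $m_k$ be the number of applicants for $s_1$ in district $k$.
\item Exactly $q$ districts are selected, district $k$ with probability $x_k^\eps(m)$. This is done by systematic sampling \citep{madow}. Half-open intervals of lengths $x^\eps_k(m)$ are placed side by side on $[0,q)$, in order of increasing $m_k$. A number $U$ is drawn uniformly from $[0,1)$, and the districts whose intervals contain $U,U+1,\dots,U+q-1$ are selected.
\item Each applicant decides whether to sell at his price.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|}
 & slot $s_1$ & slot $s_2$\\ \hline
district $k$ selected & $V+\eps$ & $Vx^\eps_k(m+e_k)+\eps$\\ \hline
district $k$ not selected & $0$ & $Vx^\eps_k(m+e_k)+\eps$\\ \hline
\end{tabular}
\caption{Prices in the menu based on $x$.}\label{tab:prices}
\end{table}

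Like GMT, we let a citizen sell in Step~4 exactly when the price exceeds his valuation, and we study the resulting game of applications. Let $\sigma^*$ be the profile in which real voters apply for $s_1$ and decoy voters for $s_2$. For $r\in\R$ define
\[
C_x(r):=\sum_{k}\big[r_k\,x_k(r)+(n_k-r_k)\,x_k(r+e_k)\big],
\]
where the second summand is zero if $r_k=n_k$.

\begin{lemma}\label{lem:dominant}
In the menu based on any selection rule $x$, the action prescribed by $\sigma^*$ is strictly dominant for every citizen. Under $\sigma^*$, for every $r\in\R$, exactly $q$ districts are captured and the expected expenditure is at most $VC_x(r)+2\eps n$.
\end{lemma}

\begin{proof}
Consider a citizen of district $k$ with valuation $v\in\{0,V\}$. Let $m'$ count the applications for $s_1$ by all other citizens, and put $z:=x_k^\eps(m'+e_k)\in(0,1)$. His expected gain is $z(V+\eps-v)>0$ from $s_1$, $\max\{0,Vz+\eps-v\}$ from $s_2$, and $0$ from abstaining. Since
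\begin{equation}\label{eq:difference}
z(V+\eps-v)-(Vz+\eps-v)=(1-z)(v-\eps),
\end{equation}
his unique best action is $s_1$ if $v>\eps$ and $s_2$ if $v<\eps$.

Under $\sigma^*$ we have $m=r$, and real voters sell precisely in the selected districts. Because $Vx^\eps_k\le Vx_k+\eps$, a real voter of district $k$ receives at most $Vx_k(r)+2\eps$ in expectation, and a decoy voter at most $Vx_k(r+e_k)+2\eps$. Summing over citizens gives the bound.
\end{proof}

It remains to choose $x$. Selecting a district when it reports $j+1$ real ballots obliges the adversary to pay its decoy voters when it reports $j$. She would thus like to favor low reports, but she must also find $q$ districts when all reports are high.

\subsection{The main result}

For a real number $\lambda\ge b_k$ and $j\in\{a_k,\dots,b_k\}$, let
\[
h_k(\lambda,j):=\prod_{l=j}^{b_k-1}\frac{n_k-l-1}{\lambda-l},\qquad
H_k(\lambda):=\sum_{j=a_k}^{b_k}h_k(\lambda,j),\qquad
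c_k(\lambda):=\frac{\lambda-b_k}{H_k(\lambda)},
\]
with the empty product equal to $1$. For $\lambda<b_k$ let $c_k(\lambda):=0$. Define
\begin{equation}\label{eq:phi}
\Phi(u):=\sup_{\lambda\ge0}\Big[u\lambda-\sum_{k=1}^{\kb}c_k(\lambda)\Big],\qquad u=1,\dots,\kb .
\end{equation}
Finally, let $\nu$ be the largest $n_k$ among the districts with $a_k<b_k$, and let $\nu=0$ if there is no such district.

\begin{theorem}[The Devil's Menu with noise]\label{thm:main}\mbox{}
\begin{enumerate}
\item[(i)] Let $x^*$ be the selection rule constructed below and let $\eps\in(0,V)$. In the menu based on $x^*$, the profile $\sigma^*$ is strictly dominant, and hence the only equilibrium, pure or mixed. For every $r\in\R$, the adversary captures $q$ districts with certainty, at an expected expenditure of at most
\[
V\cdot\min\{\Phi(q)+\nu,\ \Phi(q+1)\}+2\eps n .
\]
\item[(ii)] There is a defense, with $r_1,\dots,r_{\kb}$ independent, against which every attack costs at least $V\Phi(q)$.
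\end{enumerate}
In particular, $\Phi(q)\le B^*/V\le\min\{\Phi(q)+\nu,\Phi(q+1)\}$.
\end{theorem}

One may think of $\lambda$ as the shadow price of a captured district. We will choose selection probabilities such that a district's cost, net of $\lambda$ times its selection probability, does not depend on its number of real ballots. For $\lambda\ge b_k$, let $g_k(\lambda,j):=h_k(\lambda,j)/H_k(\lambda)$ if $a_k\le j\le b_k$, and $g_k(\lambda,j):=0$ for other integers $j$. Put
\[
Q_k(\lambda,j):=\sum_{l\ge j}g_k(\lambda,l).
\]
Thus $Q_k(\lambda,j)=1$ for $j\le a_k$ and $Q_k(\lambda,j)=0$ for $j>b_k$.

\begin{lemma}\label{lem:profile}
Fix a district and drop its index, so that $n$ denotes its size in this lemma.
\begin{enumerate}
\item[(a)] For $\lambda\ge b$ and $a\le j\le b$,
\begin{equation}\label{eq:identity}
j\,Q(\lambda,j)+(n-j)\,Q(\lambda,j+1)=\lambda\,Q(\lambda,j)-c(\lambda).
\end{equation}
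\item[(b)] For $\lambda\ge b$ and $a\le j<b$, we have $\lambda\,g(\lambda,j)\le n$.
\item[(c)] For $j\le b$, the function $Q(\cdot,j)$ is continuous and nondecreasing on $[b,\infty)$, and tends to $1$.
\item[(d)] The function $c$ is continuous on $[0,\infty)$, and $c(\lambda)\ge\lambda-n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We suppress the argument $\lambda$. The definition of $h$ gives
\begin{equation}\label{eq:recursion}
(\lambda-j)\,g(j)=(n-j-1)\,g(j+1)\qquad(a\le j<b).
\end{equation}

(a) Put $F(j):=(\lambda-j)Q(j)-(n-j)Q(j+1)$. Then $F(b)=(\lambda-b)g(b)=c(\lambda)$, and for $a\le j<b$,
\[
F(j)-F(j+1)=(\lambda-j)g(j)-(n-j-1)g(j+1)=0 .
\]

(b) By \eqref{eq:recursion}, $\lambda g(j)=jg(j)+(n-j-1)g(j+1)\le n$.

(c) Continuity is clear. As $\lambda\to\infty$, we have $h(l)\to0$ for $l<b$, so $g(b)\to1$. If $j\le a$, then $Q(j)=1$ for all $\lambda$. The same holds if $b=n$, since then $h(l)=0$ for $l<b$. In the remaining case all $h(l)$ are positive, and
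\[
\frac{Q(j)}{1-Q(j)}=\frac{\sum_{l=j}^{b}h(l)/h(j)}{\sum_{l=a}^{j-1}h(l)/h(j)} .
\]
Every term of the numerator is nondecreasing in $\lambda$, and every term of the denominator is decreasing.

(d) Continuity follows from $c(b)=0$. For $\lambda\ge b$, equation \eqref{eq:identity} at $j=a$ gives $\lambda-c(\lambda)=a+(n-a)Q(a+1)\le n$. For $\lambda<b$, we have $c(\lambda)=0\geq\lambda-n$.
\end{proof}

We now construct $x^*$. The idea is to raise $\lambda$ until the probabilities $Q_k(\lambda,m_k)$ sum to $q$. District $k$ enters at $\lambda=b_k$, and to avoid jumps we pause there and let it enter gradually. Formally, let $\Lambda:[0,\infty)\to[0,\infty)$ equal $i$ on $[2i,2i+1]$ and rise linearly from $i$ to $i+1$ on $[2i+1,2i+2]$, for $i=0,1,\dots$. Put
\[
X_k(t,j):=\begin{cases}0&\text{if } t<2b_k,\\ \min\{1,\,t-2b_k\}\cdot Q_k(\Lambda(t),j)&\text{if } t\ge 2b_k.\end{cases}
\]
By Lemma~\ref{lem:profile}(c), $X_k(t,j)$ is continuous and nondecreasing in $t$. It starts at $0$, tends to $1$ if $j\le b_k$, and is identically zero if $j>b_k$. Moreover, for all $t\geq0$ and $a_k\le j\le b_k$,
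\begin{equation}\label{eq:identityX}
j\,X_k(t,j)+(n_k-j)\,X_k(t,j+1)=\Lambda(t)\,X_k(t,j)-c_k(\Lambda(t)).
\end{equation}
For $t\ge2b_k+1$ this is \eqref{eq:identity}. For $t\in[2b_k,2b_k+1]$ it is a multiple of \eqref{eq:identity} at $\lambda=b_k$, where $c_k$ vanishes. For $t<2b_k$ both sides are zero.

Call district $k$ \emph{oversubscribed} if $m_k>b_k$. If more than $q$ districts are not oversubscribed, there is a smallest $t=t(m)$ with $\sum_kX_k(t,m_k)=q$, and we set
\[
x_k^*(m):=X_k(t(m),m_k).
\]
Otherwise, $x^*(m)$ selects all districts that are not oversubscribed and fills the remaining places in order of index.

A selection rule is \emph{regular} if $x_k(r+e_k)=0$ whenever $r\in\R$ and $r_k=b_k<n_k$. At such a vector $r+e_k$, district $k$ is oversubscribed and the other $\kb-1\ge q$ districts are not. Hence $x^*$ is regular.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:dominant}, it suffices to bound $C_{x^*}(r)$ for $r\in\R$. Let $t$ be the largest of the numbers $t(r)$ and $t(r+e_k)$, where $k$ ranges over the districts with $r_k<b_k$. These numbers are defined because all the vectors concerned lie in $\R$. Put $\lambda:=\Lambda(t)$. Monotonicity in $t$ and regularity give
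\[
x^*_k(r)\le X_k(t,r_k),\qquad x_k^*(r+e_k)\le X_k(t,r_k+1)\quad\text{if } r_k<n_k .
\]
Summing \eqref{eq:identityX} over districts, we obtain
\begin{equation}\label{eq:upper}
C_{x^*}(r)\le\lambda(q+\gamma)-\sum_kc_k(\lambda),\qquad\text{where }\gamma:=\sum_kX_k(t,r_k)-q .
\end{equation}
If $t=t(r)$, then $\gamma=0$. Otherwise $t=t(r+e_l)$ for some $l$ with $a_l\le r_l<b_l$, and the equation defining $t(r+e_l)$ shows that
\[
\gamma=X_l(t,r_l)-X_l(t,r_l+1)\in[0,1].
\]
If this number is positive, then $\lambda\ge b_l$ and $\gamma\le g_l(\lambda,r_l)$, so $\lambda\gamma\le n_l\le\nu$ by Lemma~\ref{lem:profile}(b). In all cases, therefore, $\gamma\le1$ and $\lambda\gamma\le\nu$. By \eqref{eq:upper}, the first inequality gives $C_{x^*}(r)\le\Phi(q+1)$ and the second gives $C_{x^*}(r)\le\Phi(q)+\nu$.
\end{proof}

The lower bound rests on the fact that a decoy voter can imitate a real voter in any procedure. For a defense $f$ and $r\in\R$, define
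\[
\psi_k(r):=r_k\,f(r)+(n_k-r_k+1)\,f(r-e_k).
\]

\begin{lemma}\label{lem:lower}
Consider an attack against $f$, and let $\kappa_k(r)$ be the probability that district $k$ is captured, conditional on $r$. The cost of the attack is at least
\[
V\sum_{r:\,f(r)>0}\ \sum_k\kappa_k(r)\,\psi_k(r).
\]
\end{lemma}

\begin{proof}
A set $T\subseteq N$ with count vector $r$ is the set of real voters with probability $\mu(T)=f(r)/\prod_k\binom{n_k}{r_k}$. Suppose that the members of $T$ use their equilibrium strategies as real voters and all others use theirs as decoy voters. Let $P_i(T)\ge0$ be the resulting expected payment to citizen $i$, and $Y_i(T)$ the probability that he hands over his ballot. By the definition of an attack, $P_i(T)\ge VY_i(T)$ whenever $i\in T$ and $\mu(T)>0$.

As a decoy voter, $i$ does not gain by switching to his strategy as a real voter. Hence
\[
\sum_{T\not\ni i}\mu(T)P_i(T)\ \ge\ \sum_{T\not\ni i}\mu(T)P_i(T\cup\{i\})\ \ge\ V\!\!\sum_{T\ni i,\ \mu(T)>0}\!\!\mu(T\setminus\{i\})\,Y_i(T).
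\]
Adding his payments as a real voter and summing over $i$, we see that the cost is at least
\[
V\sum_{T:\,\mu(T)>0}\ \sum_{i\in T}\big[\mu(T)+\mu(T\setminus\{i\})\big]\,Y_i(T).
\]
If $T$ has count vector $r$ with $f(r)>0$ and $i\in T\cap N_k$, then
\[
\mu(T)+\mu(T\setminus\{i\})=\mu(T)\Big[1+\frac{n_k-r_k+1}{r_k}\cdot\frac{f(r-e_k)}{f(r)}\Big]=\frac{\mu(T)}{f(r)}\cdot\frac{\psi_k(r)}{r_k}.
\]
There are $r_k$ such citizens $i$, and for each of them $Y_i(T)$ is at least the probability that district $k$ is captured given $T$. Since $\mu(T)/f(r)$ is the probability of $T$ given $r$, summing over $T$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:profile}(d) and $q<\kb$, the supremum defining $\Phi(q)$ is attained at some $\lambda$. Let $J:=\{k: b_k<\lambda\}$. For $k\notin J$, let $f_k$ be the point mass at $b_k$. For $k\in J$, let $f_k$ be the probability distribution on $\{a_k,\dots,b_k\}$ determined by
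\begin{equation}\label{eq:defense}
(\lambda-j)\,f_k(j)=(n_k-j+1)\,f_k(j-1)\qquad(a_k<j\le b_k).
\end{equation}
Let $f$ be the product of these distributions. Whenever $f(r)>0$,
\[
\frac{\psi_k(r)}{f(r)}=\begin{cases}b_k\ \ (\ge\lambda)&\text{if }k\notin J,\\ \lambda&\text{if }k\in J\text{ and }r_k>a_k,\\ a_k&\text{if }k\in J\text{ and }r_k=a_k.\end{cases}
\]
Since $\sum_k\kappa_k(r)\ge q$ and $\kappa_k(r)\le1$, Lemma~\ref{lem:lower} shows that every attack costs at least
\begin{equation}\label{eq:lowerbound}
V\Big[q\lambda-\sum_{k\in J}(\lambda-a_k)f_k(a_k)\Big].
\end{equation}
For $k\in J$, multiply \eqref{eq:identity} by $f_k(j)$ and sum over $j=a_k,\dots,b_k$. Using $Q_k(\lambda,b_k+1)=0$, $Q_k(\lambda,a_k)=1$ and \eqref{eq:defense}, the left-hand side becomes
\[
\sum_{j}Q_k(\lambda,j)\big[jf_k(j)+(n_k-j+1)f_k(j-1)\big]=\lambda\sum_jf_k(j)Q_k(\lambda,j)-(\lambda-a_k)f_k(a_k).
\]
The right-hand side becomes $\lambda\sum_jf_k(j)Q_k(\lambda,j)-c_k(\lambda)$. Thus $(\lambda-a_k)f_k(a_k)=c_k(\lambda)$. As $c_k(\lambda)=0$ for $k\notin J$, the bound \eqref{eq:lowerbound} equals $V\Phi(q)$.

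The bounds on $B^*$ follow, because the menu of part~(i) is an attack against every defense and $\eps$ is arbitrary.
\end{proof}

In the setting of GMT, the two parts of the theorem match.

\begin{corollary}\label{cor:exact}
Suppose that $a_k=b_k=r_k$ for all $k$, with $r_1\le\dots\le r_{\kb}$. Then $B^*=V(r_1+\dots+r_q)$, and $q$ districts can be captured in strictly dominant strategies at an expected cost of at most $B^*+2\eps n$.
\end{corollary}

\begin{proof}
Here $\nu=0$ and $c_k(\lambda)=\max\{0,\lambda-r_k\}$. Hence $q\lambda-\sum_kc_k(\lambda)\le r_1+\dots+r_q$, with equality at $\lambda=r_q$.
\end{proof}

Even without noise, then, the conclusion of GMT's two theorems can be strengthened. Decoys still cost a negligible amount, no citizen needs to predict what the others do, and the expected budget is the smallest possible up to $2\eps n$.

\subsection{Which assumptions matter}

First, part~(i) does not need common valuations. By \eqref{eq:difference}, it holds whenever real voters have valuations in $(\eps,V]$ and decoy voters have valuations in $[0,\eps)$. It also needs no assumption on the citizens' beliefs.

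Second, the proof of part~(ii) uses only that the \emph{expected} number of captured districts is at least $q$. It does use the privacy of types and the restrictions on payments. Types within a district are generally correlated, and an adversary who could impose losses might exploit this through side bets, as in \citet{cremer}.

Third, our menu generally has more prices than those of GMT, since the price in $s_2$ varies with $m$. The adversary must also be able to honor her offers out of equilibrium, where they may be much more expensive. Section~\ref{subsec:hard} addresses this point.

\section{The Price of Noise}\label{sec:price}

\subsection{The exact budget}

The explicit rule $x^*$ may overspend by the price of one district. The two-slot format itself loses nothing. Let
\[
\Gamma:=\min_{x\text{ regular}}\ \max_{r\in\R}C_x(r),
\]
which is the value of a finite linear program.

\begin{theorem}[Optimality of two slots]\label{thm:exact}
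We have $B^*=V\Gamma$. Hence, for each $\eps\in(0,V)$, a single menu captures $q$ districts in strictly dominant strategies at an expected expenditure of at most $B^*+2\eps n$ for every $r\in\R$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:dominant} gives $B^*\le V\Gamma$, and it yields the second claim once equality is shown. For a regular rule $x$ and a defense $f$, a shift of the summation index gives
\[
\sum_{r\in\R}f(r)\,C_x(r)=\sum_{r\in\R}\sum_kx_k(r)\,\psi_k(r).
\]
Regularity restricts $x$ only outside $\R$. The minimum of this expression over regular rules is therefore
\[
\Psi(f):=\sum_{r\in\R}\ \min_{|S|=q}\ \sum_{k\in S}\psi_k(r),
\]
where $S$ ranges over sets of districts. Regular rules and defenses form polytopes and the expression is bilinear, so the minimax theorem gives $\Gamma=\max_f\Psi(f)$.

If $f$ has full support, every attack against it costs at least $V\Psi(f)$. This follows from Lemma~\ref{lem:lower}, because $\psi_k\ge0$ and at least $q$ districts are always captured. Since $\Psi$ is continuous and defenses with full support are dense, $B^*\ge V\Gamma$.
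\end{proof}

\subsection{Identical districts}

For an integer $w\ge1$ and $\alpha\in(0,1]$, let
\[
\delta_w(\alpha):=\sup_{\theta>0}\ \theta\Big(1-\frac{1}{\alpha\,G(\theta)}\Big),\qquad\text{where } G(\theta):=\sum_{j=0}^w\theta^{-j}.
\]
The next result identifies $\delta_w(q/\kb)V$ as the effective price of a decoy, counted per decoy in the captured districts.

\begin{theorem}[The price of a decoy]\label{thm:price}
Suppose that $n_k=n_0$, $a_k=a$ and $b_k=b$ for all $k$, with $w:=b-a\ge1$. Put $\alpha:=q/\kb$. Then
\begin{gather}
q\big[a+(n_0-b)\,\delta_w(\alpha)\big]\ \le\ \frac{B^*}{V}\ \le\ q\big[b+(n_0-a)\,\delta_w(\alpha)\big]+n_0,\label{eq:sandwich}\\
\frac{w}{(w+1)^{1+1/w}}\;\alpha^{1/w}\ \le\ \delta_w(\alpha)\ \le\ \alpha^{1/w},\label{eq:delta}\\
\frac15\ \le\ \frac{B^*}{qV\big[b+(n_0-b)\,\alpha^{1/w}\big]}\ \le\ 4 .\label{eq:order}
\end{gather}
\end{theorem}

\begin{proof}
Write $d:=n_0-b$ and $\beta:=\alpha^{1/w}$, and drop the district index. Taking $\lambda=b$ in \eqref{eq:phi} gives $\Phi(q)\ge qb$.

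We start with \eqref{eq:delta}, which we prove for every $\alpha\in(0,1]$. For the lower bound, use $G(\theta)\ge\theta^{-w}$ and take $\theta^w=\alpha/(w+1)$. For the upper bound, the expression under the supremum is at most $\beta$ if $\theta\le\beta$. If $\theta=\tau\beta$ with $\tau>1$, then
\[
\alpha G(\theta)=\sum_{j=0}^w\beta^{w-j}\tau^{-j}\le\frac{\tau}{\tau-1},
\]
so the expression is at most $\theta/\tau=\beta$.

For the lower bound in \eqref{eq:sandwich}, fix $\theta>0$ and put $\lambda:=a+\theta d$. If $\lambda\le b$, then $\Phi(q)\ge qb\ge q(a+\theta d)$. If $\lambda>b$, every factor in the definition of $h$ is at least $d/(\lambda-a)=1/\theta$. Then $H(\lambda)\ge G(\theta)$ and $c(\lambda)\le\theta d/G(\theta)$. In both cases,
\[
\Phi(q)\ge qa+qd\,\theta\Big(1-\frac1{\alpha G(\theta)}\Big).
\]
Take the supremum over $\theta$ and apply Theorem~\ref{thm:main}.

For the upper bound, let $u\in\{1,\dots,\kb\}$. If $\lambda\le b$, then $u\lambda-\kb c(\lambda)\le ub$. If $\lambda>b$, put $\theta:=(\lambda-b)/(n_0-a)$. Every factor in $h$ is at most $1/\theta$, so $H(\lambda)\le G(\theta)$ and
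\[
u\lambda-\kb c(\lambda)\le ub+u(n_0-a)\,\theta\Big(1-\frac{\kb}{u\,G(\theta)}\Big).
\]
Consequently,
\begin{equation}\label{eq:phiu}
\Phi(u)\le u\big[b+(n_0-a)\,\delta_w(u/\kb)\big].
\end{equation}
Taking $u=q$ and applying Theorem~\ref{thm:main} with $\nu=n_0$ proves \eqref{eq:sandwich}.

We turn to \eqref{eq:order}. Since $w/(w+1)\ge1/2$ and $(w+1)^{1/w}\le2$, we have $\delta_w(\alpha)\ge\beta/4$. Hence $B^*/V$ is at least $qb$ and at least $qd\beta/4$, which gives the lower bound. For the upper bound, \eqref{eq:delta} gives $\delta_w((q+1)/\kb)\le\min\{1,2\beta\}$. Using $n_0-a=w+d$, $w\le b$ and \eqref{eq:phiu}, we conclude that
\[
B^*/V\le\Phi(q+1)\le2q\,[b+w+2d\beta]\le4q\,[b+d\beta].\qedhere
\]
\end{proof}

Buying every ballot of $q$ districts costs about $qn_0V$. By \eqref{eq:sandwich},
\[
\Big|\frac{B^*}{qn_0V}-\delta_w(\alpha)\Big|\le\frac{b}{n_0}+\frac1q .
\]
Thus $\delta_w(\alpha)$ is the limiting share of this brute-force cost that the designer can enforce when $q\to\infty$ and $b/n_0\to0$, with $\alpha$ and $w$ fixed. By \eqref{eq:delta}, it tends to $1$ as $w$ grows.

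For $w=1$ and $\alpha<1$, the supremum is attained at $1+\theta=(1-\alpha)^{-1/2}$, and
\[
\delta_1(\alpha)=\frac{(1-\sqrt{1-\alpha})^2}{\alpha}<\alpha .
\]
For instance, $\delta_1(0.1)\approx0.026$. In this limit, an adversary who is unsure about one ballot per district still pays less for decoys than she does in GMT's Theorem~1, where she knows all the numbers.

\section{Extensions and Applications}\label{sec:ext}

\subsection{A hard budget}\label{subsec:hard}

So far we have bounded expected expenditure in equilibrium. A variant of the menu bounds the actual expenditure, whatever the citizens do. It requires the adversary to commit to withholding the high price from oversubscribed districts, as in GMT's Section~5.1.

Given $m$, let $\tilde m\in\R$ have the coordinates $\tilde m_k:=\min\{b_k,\max\{a_k,m_k\}\}$. The \emph{capped menu} based on $x$ carries out Step~3 with $\tilde m$ in place of $m$. The price in $s_1$ is $V+\eps$ if the district is selected and not oversubscribed, and $0$ otherwise. The price in $s_2$ is $Vx_k^\eps(\tilde m+e_k)+\eps$ if $a_k\le m_k<b_k$, and $\eps$ otherwise. Let $\Delta:=\max_kb_k-\min_ka_k$.

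\begin{proposition}\label{prop:hard}
Let $r\in\R$. In the capped menu, $s_1$ is weakly dominant for real voters. If they all choose it, $s_2$ is strictly dominant for decoy voters. If deviations from $\sigma^*$ occur in at most $\ell$ districts, at least $q-\ell$ districts are captured. For every profile of actions and every outcome of the lottery, the expenditure is at most
\[
V\Big[\max_{r'\in\R}C_x(r')+\Delta\Big]+4\eps n .
\]
\end{proposition}

\begin{proof}
Consider a citizen of district $k$, and let $m'$ count the others' applications for $s_1$. If $a_k\le m'_k<b_k$, the comparison in Lemma~\ref{lem:dominant} applies. If $m_k'\ge b_k$, he faces the prices $0$ and $\eps$, so a real voter is indifferent and a decoy voter strictly prefers $s_2$. If $m'_k<a_k$, a real voter has a positive expected gain from $s_1$ and none otherwise. A decoy voter never faces this last case when all real voters choose $s_1$. This proves the claims on dominance. Every selected district without deviations is captured, which gives the bound $q-\ell$.

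For $y\in[0,q)$, let $M(y)$ be the value $\tilde m_k$ of the district whose interval contains $y$. The function $M$ is nondecreasing, so $M(U+j)\le M(U'+j+1)$ for all $U,U'\in[0,1)$ and $0\le j\le q-2$. The sum $\sum_{j=0}^{q-1}M(U+j)$ therefore varies by at most $\Delta$ with $U$, and exceeds its mean $\sum_k\tilde m_kx_k^\eps(\tilde m)$ by at most $\Delta$. A selected district has at most $\tilde m_k$ citizens who are paid in $s_1$. The payments in $s_1$ thus total at most
\[
\sum_k\tilde m_k\big(Vx_k(\tilde m)+2\eps\big)+(V+\eps)\Delta .
\]
The payments in $s_2$ in district $k$ total at most $(n_k-\tilde m_k)(Vx_k(\tilde m+e_k)+2\eps)$ if $a_k\le m_k<b_k$, and at most $\eps n_k$ otherwise. Altogether the adversary pays at most $VC_x(\tilde m)+3\eps n+(V+\eps)\Delta$, and $\Delta\le n$.
\end{proof}

With the rule from Theorem~\ref{thm:exact}, a deposit of $B^*+V\Delta+4\eps n$ covers every promise the adversary makes. By comparison, GMT back their four-price menu with the brute-force budget (their Section~3.2).

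\subsection{Three prices and coalitions}

When the numbers of real ballots are known, three prices already suffice for uniqueness. GMT consider the prices $V+\eps$ for $s_1$ in selected districts, $\eps$ for $s_1$ elsewhere, and $2\eps$ for $s_2$. They show that $\sigma^*$ is an equilibrium (their Proposition~2) and point out that there may be others. We keep these prices and change only the selection. Districts that are not oversubscribed are ranked first, each group is ordered by index, and the first $q$ districts are selected. The use of a fixed ranking to remove unwanted equilibria is borrowed from \citet{segal} and \citet{winter}.

\begin{proposition}\label{prop:three}
Suppose that $a_k=b_k<n_k$ for all $k$ and that $2\eps<V$. In the ranked menu, $s_1$ is weakly dominant for real voters. If they all choose it, iterated elimination of strictly dominated actions leaves only $\sigma^*$. Moreover, in the absence of side payments, no coalition can deviate from $\sigma^*$ so that some member gains and none loses.
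\end{proposition}

\begin{proof}
A real voter can gain only in $s_1$. He does gain there if he is the sole applicant for $s_1$ in his district and all other districts are oversubscribed.

Now let all real voters choose $s_1$, and suppose that the decoy voters of all districts with index above $k$ choose $s_2$. A decoy voter of district $k$ who applies for $s_1$ makes it the oversubscribed district with the highest index. It is ranked last and not selected, so he receives $\eps$ instead of $2\eps$. Abstaining gives him $0$. Downward induction from $k=\kb$ leaves only $\sigma^*$.

Finally, consider a joint deviation by which no member loses. No district can be oversubscribed, since the last-ranked one would contain a deviating decoy voter who receives $\eps$. Districts $1,\dots,q$ are therefore selected, as under $\sigma^*$. Their real voters would lose by leaving $s_1$, so they stay, and hence none of their decoy voters joins $s_1$. Nobody in these districts gains. In the other districts, real voters gain $0$ and decoy voters receive at most $2\eps$, so nobody improves on $\sigma^*$ there either.
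\end{proof}

\subsection{The market for lemons}

GMT observe that their problem is a version of the one studied by \citet{akerlof}. Real ballots correspond to good items and decoys to worthless ones. In this language, Theorem~\ref{thm:main} concerns a buyer who wants all good items from $q$ groups of sellers and has only bounds on their number in each group. Theorem~\ref{thm:price} shows how much she saves by narrowing these bounds, even if she learns nothing else about any individual seller.

\section{Conclusion}\label{sec:conclusion}

The Devil's Menu does not depend on exact knowledge of the number of real ballots, nor on equilibrium reasoning by the citizens. With interval knowledge, a two-slot menu in strictly dominant strategies comes arbitrarily close to the optimal budget, and an explicit formula gives that budget up to the price of one district. The same analysis supplies the designer with the defense \eqref{eq:defense}, which is optimal up to the same amount.

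Some questions remain open. We have no closed form for the exact value $\Gamma$ in general. Our result on coalitions needs known numbers of real ballots and excludes side payments. Finally, we have not considered competing adversaries.

\end{document}
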